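# Nearly Quadratic Chvátal Rank in Every Compact Formulation of the Traveling-Salesman and Maximum-Cut Problems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Chvátal, Cook, and Hartmann gave lower bounds on the rank of the customary formulations of nine combinatorial problems. We prove bounds that hold for all linear formulations of polynomial size, whatever their auxiliary variables and coefficients. On $n$ vertices, every such formulation needs $\Omega(n^2/\log^4 n)$ rounds of Gomory–Chvátal cuts to yield the symmetric or asymmetric traveling-salesman polytope exactly. It needs $\Omega(n^2/\log^2 n)$ rounds to yield the cut, bipartite-subgraph, or acyclic-subdigraph polytope. For each polynomial size bound, the stable-set, set-covering, set-partitioning, and knapsack problems have instances in at most $n$ variables that need $\Omega(n/\log^2 n)$ rounds. The bounds persist when a cut may lower a right-hand side by a polynomial amount. When the permitted size and amount are sufficiently large polynomials, they are optimal up to the logarithmic factors.

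## 1. INTRODUCTION

When a problem needs many rounds of cutting planes, does the fault lie with the problem or with the way it was written down? Could flows, position variables, or variables that nobody has yet thought of bring the traveling-salesman polytope within a linear number of rounds? Chvátal, Cook, and Hartmann (1989), cited below as CCH, proved that the customary formulations of nine problems have high rank. We obtain bounds for the same problems that no compact reformulation can evade. For five of them, the bounds also exceed those of CCH by a power of $n$.

Let $X$ be a nonempty set of zero-one vectors. A *formulation* of $X$ consists of a polyhedron $Q$ in some $\mathbf R^D$, a set $F\subseteq Q$ of *feasible points*, and an affine map $\pi$ such that

$$\operatorname{conv}\pi(F)=\operatorname{conv}X .$$

In an integer or mixed-integer program, $F$ consists of the points of $Q$ that meet the integrality requirements, but we allow any $F$. The formulation has *size at most $R$* if $D<R$ and $Q$ is defined by at most $R$ inequalities and any number of equations. The coefficients are arbitrary reals.

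A *cut* is an affine function whose values on $F$ are nonnegative integers. Given $\Gamma\ge1$, put $Q_0=Q$ and

$$Q_{j+1}=\{z\in Q_j:\ g(z)\ge0\text{ for every cut } g \text{ such that } g>-\Gamma \text{ on } Q_j\}.$$

The *$\Gamma$-rank* of the formulation is the least $j$ with $\pi(Q_j)=\operatorname{conv}X$, or infinity if there is none.

Suppose that $F=Q\cap\mathbf Z^D$, and let $Q^{(j)}$ be the $j$th Chvátal closure of $Q$. A Gomory–Chvátal inequality $a^Tz\le b$ gives the cut $b-a^Tz$, which exceeds $-1$ on the polyhedron it was derived from. By induction, $Q_j\subseteq Q^{(j)}$. So a lower bound on the $\Gamma$-rank is a lower bound on the Chvátal rank of $Q$, and even on the number of rounds needed to make its projection exact.

We prove that, for an absolute constant $c>0$ and all $R\ge n\ge3$, every formulation of size at most $R$ has $R$-rank at least

(1) $cn/\log^2R-1$ for certain stable-set, set-covering, set-partitioning, and knapsack instances in at most $n$ variables, which depend on $n$ and $R$ (Theorem 5.1);

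(2) $cn^2/\log^2R-1$ for the maximum-cut, bipartite-subgraph, and acyclic-subdigraph problems on $n$ vertices (Theorem 6.1);

(3) $cn^2/\log^4R-1$ for the asymmetric and symmetric traveling-salesman problems on $n$ vertices (Theorem 7.1).

In particular, a formulation of the maximum-cut problem with Chvátal rank $O(n)$ must have size $2^{\Omega(\sqrt n)}$. Theorem 8.1 shows that, as bounds on the $R$-rank, all three are optimal up to the logarithmic factors when $R\ge n^5$. The inequalities that witness them have exponentially large coefficients, and we make no claim about unweighted objectives or approximation.

Exponentially many constraints with small coefficients are also covered. Suppose that $P\subseteq[0,1]^D$ is an integer programming formulation with $2D\le R$, defined by any number of inequalities $a^Tz\le b$ with $a$ integral and $\|a\|_1<R$. Take $Q=[0,1]^D$, $F=P\cap\mathbf Z^D$, and $\Gamma=R$. Then $Q_1\subseteq P$, hence $Q_{j+1}\subseteq P^{(j)}$, and our bounds less one apply to $P$. Thus subtour and clique-tree inequalities may be supplied free.

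For their particular formulations, CCH obtained bounds of order $n^{3/2}$ for acyclic subdigraphs and of order $n$ for the other eight problems. Rothvoss and Sanità (2017) constructed polytopes in $[0,1]^N$ of rank $\Omega(N^2)$. Del Pia (2026), improving on Eisenbrand and Schulz (2003), proved a matching upper bound. These lower bounds concern a prescribed polyhedron, and auxiliary variables can make cutting planes stronger (Bodur, Dash, and Günlük 2017).

Formulations of rank zero are the extended formulations of Yannakakis (1991), for which Fiorini et al. (2015) proved exponential lower bounds. Such bounds do not by themselves exclude even rank one: the matching polytope has a compact formulation of rank one but none of rank zero (Rothvoss 2017). Cevallos, Weltge, and Zenklusen (2018) and Schade, Sinha, and Weltge (2023) consider arbitrary mixed-integer formulations and bound a different parameter, the number of integer variables.

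Our starting point is Theorem 3.7 of CCH. There, odd cycles with distinct prime stability numbers are joined, so that the product of the primes appears in a facet. Auxiliary variables might in principle dissolve such a product. We construct a face where they cannot: in any small formulation, every cut that vanishes on the face takes, at a certain feasible point, a value divisible by all the primes. The tool is a rank argument in the tradition of Haemers (1979) and Frankl and Wilson (1981).

Throughout, $R\ge2$ is an integer and $\log$ has base two. We write $[\mathcal S]$ for $1$ if the statement $\mathcal S$ holds and for $0$ otherwise. Constants hidden in $O(\cdot)$ are absolute.

## 2. TWO LEMMAS

The first lemma follows a sequence of points along a line, in the manner of Lemma 2.1 of CCH.

**LEMMA 2.1.** *Consider a formulation of size at most $R$, and let $\Gamma=R$. Let $y\in F$, let $Z$ be a nonempty subset of $F$, and let $r$ be a nonnegative integer. Suppose that*

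(i) *for each defining inequality $b(z)\ge0$ of $Q$, some $z\in Z$ has $b(z)\ge b(y)$;*

(ii) *each cut $g$ that vanishes on $Z$ has $g(y)=0$ or $g(y)\ge(3R^2)^{r+1}$.*

*Then $Q_r$ contains a point $u+\varepsilon(u-y)$ with $u\in\operatorname{conv}Z$ and $\varepsilon>0$.*

*Proof.* List $2R$ points of $Z$, with repetitions allowed, that include an affine basis of $Z$ and a witness to (i) for each inequality. Let $u$ be their mean. Put

$$\theta=1/(3R^2),\qquad z_j=u+\theta^{j+1}(u-y).$$

We show by induction that $z_j\in Q_j$ for $j\le r$.

The point $z_0$ satisfies the defining equations of $Q$. For each defining inequality,

$$b(z_0)\ge b(u)-\theta b(y)\ge\left(\frac1{2R}-\theta\right)b(y)\ge0 .$$

Now let $j<r$, assume $z_j\in Q_j$, and let $g$ be a cut exceeding $-R$ on $Q_j$. The set $Q_j$ is convex and contains $F$, so it contains $z_{j+1}=(1-\theta)u+\theta z_j$.

If $g(u)>0$, then $g(u)\ge1/(2R)$, and

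$$g(z_{j+1})>\frac{1-\theta}{2R}-\frac1{3R}\ge0 .$$

If $g(u)=0$, then $g$ vanishes at the listed points, and hence on $Z$. From $-\theta^{j+1}g(y)=g(z_j)>-R$ we get $g(y)<(3R^2)^{r+1}$. By (ii), $g(y)=0$, and so $g(z_{j+1})=0$. ∎

Say that $X$ *simulates* $Y$ if an affine map sends some face of $\operatorname{conv}X$, possibly the whole polytope, onto $\operatorname{conv}Y$. This relation is transitive.

**LEMMA 2.2.** *If $X$ simulates $Y$ and has a formulation of size at most $R$ and $\Gamma$-rank at most $r$, then $Y$ has such a formulation too.*

*Proof.* Add to the system defining $Q$ an equation that confines $\pi(z)$ to a hyperplane exposing the face. Retain the feasible points that satisfy it, and compose $\pi$ with the given map. This is a formulation of $Y$, with polyhedron $Q'$, say. Old cuts remain cuts, so $Q'_j\subseteq Q_j\cap Q'$ by induction. Hence $\pi(Q'_r)$ lies in the face. ∎

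## 3. THREE MORE LEMMAS

Fix an integer $d\ge12$, and set

$$q=100d,\qquad m=3q,\qquad K=2^{25d},\qquad T=qK,\qquad s=2^{11}.$$

For a zero-one vector $v$ and a set $S$ of coordinates, write $\chi_S(v)=(-1)^{\sum_{i\in S}v_i}$. The functions $\chi_S$ with $|S|\le d$ form a basis for the polynomial functions of degree at most $d$ on the cube. We begin with a standard small-bias argument.

**LEMMA 3.1.** *There is a vector $w'\in\{1,\dots,K\}^q$ with the following property. If a polynomial of degree at most $d$ vanishes on*

$$V_\rho=\{v\in\{0,1\}^q:\ w'\cdot v\equiv\rho \pmod K\}$$

*for some $\rho$, then it vanishes on $\{0,1\}^q$.*

*Proof.* Choose $w'$ uniformly at random. The residues of $w'\cdot v$ with $v\ne0$ are uniform. They are also pairwise independent, since of two distinct vectors one has a $1$ where the other has a $0$. Therefore

$$\delta(S,\rho)=\sum_v\chi_S(v)\left([v\in V_\rho]-\frac1K\right)$$

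has expected square at most $2^q/K+1\le2^{q+1}/K$.

There are at most $(50e)^{2d}\le2^{15d}$ sets $S$ with $|S|\le2d$. Summing over these sets and the $K$ residues, we find a choice of $w'$ for which all the corresponding squares are at most $2^{115d+1}$. Thus $|\delta(S,\rho)|\le2^{58d}$ for all of them.

On $V_\rho$, the Gram matrix of the functions $\chi_S$ with $|S|\le d$ has entries

$$2^{75d}[S=S']+\delta(S\triangle S',\rho).$$

Since $2^{15d}2^{58d}<2^{75d}$, it is strictly diagonally dominant. So these functions are linearly independent on $V_\rho$. ∎

Extend $w'$ to $w=(w_1,\dots,w_m)$ by appending $2q$ entries equal to $K$. Let $\Omega$ be the group $(\mathbf Z/s\mathbf Z)^m$. For $\Delta\in\Omega$, define

$$\operatorname{wt}(\Delta)=\sum_{\ell=1}^m w_\ell\,[\Delta_\ell\ne0].$$

The next lemma is the source of divisibility. Its proof uses the symmetrization of Minsky and Papert (1969). The passage from degree to matrix rank is in the spirit of lifting theorems such as that of Pitassi and Robere (2018).

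**LEMMA 3.2.** *Let $t$ be an integer with $T<t\le2T$, and let $p>m$ be a prime dividing $t$. Let $G$ be an integer matrix with rows and columns indexed by a set $J\subseteq\Omega$. Suppose that no diagonal entry is divisible by $p$, and that $G(A,B)=0$ whenever $\operatorname{wt}(B-A)=t$. Then*

$$|J|\le2^{-d}\,|\Omega|\,\operatorname{rank}G ,$$

*where the rank is over the reals.*

*Proof.* Let $E=\{u\in\{0,1\}^m:w\cdot u=t\}$. Write $u=(v,v')$ with $v\in\{0,1\}^q$ and $v'\in\{0,1\}^{2q}$.

For a multilinear polynomial $\varphi(u)$ of degree at most $d$, let $\bar\varphi(v,i)$ be its average over the vectors $v'$ with exactly $i$ ones. A monomial of degree $b$ in $v'$ averages to $\binom ib/\binom{2q}b$. So $\bar\varphi$ is a polynomial in $(v,i)$ of total degree at most $d$.

Suppose that $\varphi$ vanishes on $E$. For $v\in V_t$, the number $(t-w'\cdot v)/K$ is an integer between $0$ and $2q$. Hence the polynomial

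$$v\longmapsto\bar\varphi\bigl(v,(t-w'\cdot v)/K\bigr)$$

vanishes on $V_t$. Its degree is at most $d$, so by Lemma 3.1 it vanishes at $v=0$. Lagrange interpolation now gives

$$0=\bar\varphi(0,t/K)=\sum_{i=0}^dL_i\,\bar\varphi(0,i),\qquad L_i=\prod_{0\le j\le d,\ j\ne i}\frac{t/K-j}{i-j}. \tag{3.1}$$

Define $\lambda(0,v')=L_i/\binom{2q}i$ when $v'$ has $i\le d$ ones, and put $\lambda=0$ elsewhere. Since $p>m$, no value of $\lambda$ has a denominator divisible by $p$. Since $t/K\equiv0\pmod p$, we have

$$\lambda(u)\equiv[u=0]\pmod p. \tag{3.2}$$

By (3.1), $\sum_u\lambda(u)\varphi(u)=0$ whenever $\varphi$ has degree at most $d$ and vanishes on $E$. On polynomials of degree at most $d$, this functional is therefore a linear combination of evaluations at points of $E$. Subtracting that combination, we obtain a function $\tau$ that agrees with $\lambda$ outside $E$ and is orthogonal to all polynomials of degree at most $d$.

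Thus $\tau$ is a combination of functions $\chi_S$ with $|S|>d$. It follows that $(-1)^{\sum u_\ell}\tau(u)$ is a combination of functions $\chi_S$ with $|S|<m-d$. For $A,B\in\Omega$, put

$$M(A,B)=(-1)^{\sum u_\ell}\tau(u),\qquad\text{where } u_\ell=[A_\ell\ne B_\ell].$$

Then $M$ is a sum of $\binom md$ matrices, in each of which the row indexed by $A$ depends on only $m-d$ coordinates of $A$. Hence

$$\operatorname{rank}M\le\binom md s^{m-d}\le(300e/s)^d|\Omega|\le2^{-d}|\Omega| .$$

Finally, consider the $J\times J$ matrix with entries $G(A,B)M(A,B)$. Its entries with $u\in E$ are zero. By (3.2), it is congruent modulo $p$ to the diagonal matrix with entries $G(A,A)$, so it is nonsingular. As an entrywise product, it has rank at most $\operatorname{rank}G\cdot\operatorname{rank}M$. ∎

**LEMMA 3.3.** *Let $h\le2^d$ be a power of two. There are $h$ consecutive integers in $(T,2T]$ and a set of at most $h$ primes, each exceeding $m$ and dividing one of these integers, whose product is at least $2^{dh}$.*

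*Proof.* Split $(T,2T]$ into $T/h$ blocks of $h$ consecutive integers. A prime $p$ with $2^d<p\le K$ has at least $T/(2p)$ multiples in this range, and they lie in distinct blocks. The theorem of Mertens (1874) states that

$$\Bigl|\sum_{p\le x}\frac{\ln p}p-\ln x\Bigr|\le2\qquad(x\ge2).$$

By averaging, there is a block such that the primes in $(2^d,K]$ dividing its members satisfy

$$\sum\ln p\ge\frac h2(24d\ln2-4)\ge hd\ln2 .$$

If there are more than $h$ of them, keep any $h$; their product still exceeds $2^{dh}$. Note that $2^d>m$. ∎

## 4. TWO LABELING PROBLEMS

Let $H$ be a graph, whose vertices we call *cells*. A *labeling* $A$ assigns to each cell $v$ a symbol $A_v\in\mathbf Z/s\mathbf Z$. We identify $A$ with the zero-one vector whose coordinates are

$$y_{v,a}=[A_v=a],\qquad y_{uv,ab}=[A_u=a]\,[A_v=b]\quad(uv\text{ an edge of }H).$$

Let $X(H)$ be the set of these vectors. Any function of one cell, or of two adjacent cells, is affine on $X(H)$.

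In the second problem there is also a set of *tokens*, each token $\rho$ being attached to a cell $v(\rho)$, and there are as many *slots* as tokens. A solution is a pair $(A,\kappa)$, where $A$ is a labeling and $\kappa$ is a bijection from tokens to slots. It has the coordinates above, together with

$$[A_{v(\rho)}=a]\,[\kappa(\rho)=\sigma] \tag{4.1}$$

for all tokens $\rho$, symbols $a$, and slots $\sigma$. Call the resulting set $X^+(H)$. Any function of the pair $(A_{v(\rho)},\kappa(\rho))$ is affine on $X^+(H)$.

Given $R$, take $d=\lceil12\log R\rceil$, so that $m=O(\log R)$. A *register* is a sequence of $m$ cells; its labels form an element of $\Omega$. Given $k$ and $l$, take disjoint registers

$$U_i,\ \bar U_i\quad(1\le i\le k),\qquad V_j,\ \bar V_j\quad(1\le j\le l),$$

and put $\bar U_0=\bar V_0=\varnothing$. Let $H_0$ be the union of the complete graphs on the sets $U_i\cup\bar U_i\cup\bar U_{i-1}$ and $V_j\cup\bar V_j\cup\bar V_{j-1}$. Obtain $H_1$ from $H_0$ by joining the $\ell$th cell of $U_i$ to the $\ell$th cell of $V_j$, for all $i,j,\ell$.

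To define $X^+(H_0)$, attach one token $\rho_{i\ell}$ to the $\ell$th cell of $U_i$. Attach $s-1$ tokens $\rho_{j\ell b}$, indexed by the nonzero symbols $b$, to the $\ell$th cell of $V_j$.

**THEOREM 4.1.** *Let $k$ and $l$ be powers of two not exceeding $R$. Every formulation of $X(H_1)$ or $X^+(H_0)$ of size at most $R$ has $R$-rank greater than $kl$.*

We first isolate the counting argument on which the theorem rests.

**LEMMA 4.2.** *For each $x\in X$, let $f_x$ be an affine function that is nonnegative on $X$ and positive at $x$. Let $\mathcal P$ be a set of primes exceeding $m$. Suppose that for each $p\in\mathcal P$ there are a multiple $t_p$ of $p$ in $(T,2T]$ and an action of $\Omega$ on $X$ such that*

$$f_x(\Delta\cdot x)=0\qquad\text{for all }x\text{, whenever }\operatorname{wt}(\Delta)=t_p .$$

*If $2^d>R(|\mathcal P|+1)$ and $\prod_{p\in\mathcal P}p\ge(3R^2)^{r+1}$, then every formulation of $X$ of size at most $R$ has $R$-rank greater than $r$.*

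*Proof.* Each $x\in X$ is a vertex of $\operatorname{conv}X$, so we may choose $z_x\in F$ with $\pi(z_x)=x$. Put

$$Z_x=\{z_{x'}:x'\in X,\ f_x(x')=0\}.$$

We may assume that $Q$ has at least one defining inequality. Call $x$ *bad for the inequality* $b\ge0$ if $b(z)<b(z_x)$ for all $z\in Z_x$. Call $x$ *bad for the prime* $p$ if some cut $g_x$ vanishes on $Z_x$ and has $p\nmid g_x(z_x)$.

Fix $p$, its action, and $x_0\in X$. Let $J$ consist of those $A\in\Omega$ for which $A\cdot x_0$ is bad for $p$. The integer matrix

$$G(A,B)=g_{A\cdot x_0}(z_{B\cdot x_0})\qquad(A,B\in J)$$

has rank at most $D+1\le R$. Since $B\cdot x_0=(B-A)\cdot(A\cdot x_0)$, it satisfies the hypotheses of Lemma 3.2 with $t=t_p$. Thus $|J|\le2^{-d}R|\Omega|$. Each $A$ permutes $X$, so averaging over $x_0$ shows that at most a fraction $2^{-d}R$ of $X$ is bad for $p$.

Next fix an inequality $b\ge0$. Using the same action, let $J$ consist of those $A$ for which $A\cdot x_0$ is bad for this inequality. No two members of $J$ have $\operatorname{wt}(B-A)=t_p$. Otherwise $\operatorname{wt}(A-B)=t_p$ as well, and each of $b(z_{A\cdot x_0})$ and $b(z_{B\cdot x_0})$ would be smaller than the other. So Lemma 3.2 applies to the all-ones matrix on $J$, and at most a fraction $2^{-d}$ of $X$ is bad for the inequality.

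All these fractions sum to at most $2^{-d}R(|\mathcal P|+1)<1$. Choose an $x$ that is bad for nothing. Then $Z=Z_x$ is nonempty and satisfies (i) of Lemma 2.1 with $y=z_x$. Every cut vanishing on $Z$ has at $y$ a nonnegative value divisible by all the primes in $\mathcal P$, which gives (ii). At the resulting point of $Q_r$, the function $f_x\circ\pi$ equals $-\varepsilon f_x(x)<0$. ∎

*Proof of Theorem 4.1.* Apply Lemma 3.3 with $h=kl\le R^2$. Let $\mathcal P$ be the set of primes it provides, and let $T_1$ be the largest of the consecutive integers. These integers are

$$t_{ij}=T_1-l(i-1)-(j-1)\qquad(1\le i\le k,\ 1\le j\le l).$$

Since $2^d\ge R^{12}$, we have $2^d>R(h+1)$ and $2^{dh}\ge(3R^2)^{h+1}$. It remains to construct the functions and actions required by Lemma 4.2, which we then apply with $r=h$.

*The parabolas.* Put

$$\alpha_i=\frac{T_1+2l(i-1)}{T_1^3},\qquad\beta_j=\frac{2(j-1)}{T_1^3},$$

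and choose $\gamma_{ij}$ so that $t_{ij}$ is a root of

$$\phi_{ij}(\zeta)=1-\gamma_{ij}\zeta+(\alpha_i+\beta_j)\zeta^2 .$$

Write $t=t_{ij}=(1-\delta)T_1$, where $0\le\delta<h/T_1$. Then

$$t^2(\alpha_i+\beta_j)=(1-\delta)^2(1+2\delta)=1-3\delta^2+2\delta^3 .$$

Since $6h^2\le T_1$, this number lies between $t/(t+1)$ and $1$. Hence the other root of $\phi_{ij}$, which is $1/(t(\alpha_i+\beta_j))$, lies in $[t,t+1]$. Consequently

$$\phi_{ij}(\zeta)\ge0\qquad\text{for all integers }\zeta. \tag{4.2}$$

*The functions.* Fix a solution $x$ with labeling $A$, and let $x'$ be a variable solution with labeling $A'$. Let $\xi_i,\bar\xi_i,\eta_j,\bar\eta_j$ be the weights of the restrictions of $A'-A$ to $U_i,\bar U_i,V_j,\bar V_j$, respectively. Put $\bar\xi_0=\bar\eta_0=0$ and

$$\psi=\sum_i\left((\bar\xi_i-\bar\xi_{i-1}-\xi_i)^2+\bar\xi_{i-1}\xi_i\right)+\sum_j\left((\bar\eta_j-\bar\eta_{j-1}-\eta_j)^2+\bar\eta_{j-1}\eta_j\right).$$

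Every term is a nonnegative integer. If $\psi=0$, then $\bar\xi_i=\xi_1+\dots+\xi_i$ and $\bar\xi_{i-1}\xi_i=0$ for all $i$, so at most one $\xi_i$ is nonzero. Likewise, at most one $\eta_j$ is nonzero.

In the case of $X(H_1)$, define

$$\zeta_{ij}=\sum_\ell w_\ell\,[A'\text{ differs from }A\text{ at the $\ell$th cells of both }U_i\text{ and }V_j].$$

In the case of $X^+(H_0)$, write $x=(A,\kappa)$ and $x'=(A',\kappa')$, and define

$$\zeta_{ij}=\sum_\ell w_\ell\,[\kappa'(\rho_{i\ell})=\kappa(\rho_{j\ell b})\text{ for some }b].$$

In this case, also add to $\psi$ the number of tokens $\rho$ with $\kappa'(\rho)\ne\kappa(\rho)$ and $A'_{v(\rho)}=A_{v(\rho)}$. If $\kappa'(\rho_{i\ell})=\kappa(\rho_{j\ell b})$, then both tokens have changed slots. When $\psi=0$, both of their cells have therefore changed labels. So in either case $\zeta_{ij}$ is an integer, and

$$\psi=0\quad\text{implies}\quad0\le\zeta_{ij}\le\min(\xi_i,\eta_j). \tag{4.3}$$

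Now set

$$f_x(x')=1-\sum_{i,j}\gamma_{ij}\zeta_{ij}+\sum_i\alpha_i\xi_i^2+\sum_j\beta_j\eta_j^2+\Lambda\psi .$$

By the choice of the graphs and the coordinates (4.1), this is an affine function of $x'$. Clearly $f_x(x)=1$. Take $\Lambda$ so large that $f_x(x')\ge0$ at the finitely many solutions with $\psi>0$.

If $\psi=0$, choose $i$ and $j$ so that all the $\xi$'s other than $\xi_i$ and all the $\eta$'s other than $\eta_j$ vanish. By (4.3) and the nonnegativity of $\alpha_i$ and $\beta_j$, we have $f_x(x')\ge\phi_{ij}(\zeta_{ij})$. This is nonnegative by (4.2).

*The actions.* Given $p\in\mathcal P$, choose $i,j$ with $p\mid t_{ij}$, and put $t_p=t_{ij}$. Let $\Delta\in\Omega$ act by adding $\Delta$ to the labels of each of the registers

$$U_i,\ \bar U_i,\bar U_{i+1},\dots,\bar U_k,\qquad V_j,\ \bar V_j,\bar V_{j+1},\dots,\bar V_l .$$

In the case of $X^+(H_0)$, use $\rho_{j\ell0}$ as another name for $\rho_{i\ell}$. Let $\Delta$ also replace $\kappa$ by $\kappa'$, where

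$$\kappa'(\rho_{j\ell b})=\kappa(\rho_{j,\ell,b+\Delta_\ell})\qquad\text{for all }\ell\text{ and all symbols }b,$$

and all other tokens keep their slots.

In both cases this is an action of $\Omega$. At $x'=\Delta\cdot x$ we have $\psi=0$ and $\xi_i=\eta_j=\zeta_{ij}=\operatorname{wt}(\Delta)$, while the other $\xi$'s, $\eta$'s, and $\zeta$'s vanish. Hence $f_x(x')=\phi_{ij}(\operatorname{wt}(\Delta))$, which is zero when $\operatorname{wt}(\Delta)=t_p$. ∎

## 5. STABLE SETS, COVERS, PARTITIONS, AND KNAPSACKS

**THEOREM 5.1.** *There is a constant $c>0$ with the following property. Whenever $R\ge n\ge3$, there are*

(a) *a stable-set instance with at most $n$ vertices and at most $n$ edges,*

(b) *set-covering and set-partitioning instances whose matrices have at most $n$ columns and at most $n$ ones,*

(c) *a zero-one knapsack instance with at most $n$ items,*

*for each of which every formulation of size at most $R$ has $R$-rank at least $cn/\log^2R-1$.*

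*Proof.* For any $H$, the set $X(H)$ consists of the zero-one solutions of

$$\begin{aligned}
\sum_ay_{v,a}&=1&&\text{for all cells }v,\\
\sum_by_{uv,ab}+\sum_{a'\ne a}y_{u,a'}&=1&&\text{for all edges }uv\text{ and symbols }a,\\
\sum_ay_{uv,ab}+\sum_{b'\ne b}y_{v,b'}&=1&&\text{for all edges }uv\text{ and symbols }b.
\end{aligned} \tag{5.1}$$

This is a set-partitioning system with fewer than $2s$ ones in each row. The convex hull of its zero-one solutions is a face of the set-covering polytope with the same matrix. It is also a face of the stable-set polytope of the graph $G(H)$ whose vertices are the variables, two being adjacent when they occur in a common equation.

For knapsacks we aggregate, as in Theorem 3.6 of CCH: multiply the $i$th equation by $(2s)^i$ and add. By uniqueness of expansions in base $2s$, the resulting equation has the same zero-one solutions as (5.1). It defines a face of the corresponding knapsack polytope.

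Thus all four instances simulate $X(H)$. Take $H=H_1$ with $l=1$. Since $s$ is a constant, all the quantities in (a)–(c) are at most $Ck\log^2R$ for an absolute constant $C\ge1$. Let $k$ be the largest power of two with $Ck\log^2R\le n$. Then $k\le R$, and Theorem 4.1 and Lemma 2.2 give $R$-rank greater than $k>n/(2C\log^2R)$. If no such $k$ exists, the assertion with $c=1/(2C)$ is trivial. ∎

## 6. CUTS, BIPARTITE SUBGRAPHS, AND ACYCLIC SUBDIGRAPHS

**THEOREM 6.1.** *There is a constant $c>0$ with the following property. Let $R\ge n\ge3$, and let $X$ be the set of incidence vectors of the edge cuts of $K_n$, of the bipartite subgraphs of $K_n$, or of the acyclic subdigraphs of the complete digraph on $n$ vertices. Then every formulation of $X$ of size at most $R$ has $R$-rank at least $cn^2/\log^2R-1$.*

*Proof.* Let $B_\nu$ be the set of vectors with coordinates $y_i$ and $y_iy_j$ $(i<j)$, where $y$ ranges over $\{0,1\}^\nu$. If $H$ has $\nu/s$ cells, then $B_\nu$ simulates $X(H)$: pass to the face

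$$\sum_v\Bigl(\sum_ay_{v,a}-1\Bigr)^2=0$$

and project. We show that each of the three problems simulates $B_\nu$ on at most $2\nu+2$ vertices.

For edge cuts on the vertices $0,1,\dots,\nu$, use the familiar map $y_i=x_{0i}$, $y_iy_j=(x_{0i}+x_{0j}-x_{ij})/2$; see De Simone (1990).

The bipartite subgraphs of $K_{2\nu+2}$ with the most edges are the balanced cuts, and they span a face. Their restrictions to a fixed set of $\nu+1$ vertices are all the edge cuts on that set.

For acyclic subdigraphs we follow Maksimenko (2017). Those with the most arcs are the linear orders. On the vertices $a_1,b_1,\dots,a_\nu,b_\nu$, require for all $i<j$ that $a_j\prec b_i$ and

$$[a_i\prec b_j]=[a_i\prec b_i]+[b_i\prec b_j]=[a_i\prec a_j]+[a_j\prec b_j].$$

These conditions define a face, because $[u\prec u'']\le[u\prec u']+[u'\prec u'']$ in every linear order.

Put $y_i=[a_i\prec b_i]$, and let $i<j$. If $y_i=1$ or $y_j=1$, then $a_i\prec b_j$. If both are zero, then $b_j\prec a_j\prec b_i\prec a_i$. Hence $y_iy_j=y_i+y_j-[a_i\prec b_j]$ at every vertex of the face.

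Every $y$ occurs. List first the $a_i$ with $y_i=1$, then the pairs $b_i,a_i$ with $y_i=0$, and then the $b_i$ with $y_i=1$, each group in decreasing order of $i$. This order satisfies the conditions.

Surplus vertices can be removed by projection. Now take $H=H_1$ with $k=l$, so that $\nu=4kms=O(k\log R)$. Let $k$ be the largest power of two with $2\nu+2\le n$. Theorem 4.1 and Lemma 2.2 give $R$-rank greater than $k^2$. If no such $k$ exists, the assertion is trivial for small $c$. ∎

## 7. THE TRAVELING-SALESMAN PROBLEM

Building a gadget for every edge of $H_1$ would use more than $kl$ cities and give only a sublinear bound. Tokens and slots let the interactions between the $kl$ pairs of registers be carried by arcs instead.

**THEOREM 7.1.** *There is a constant $c>0$ with the following property. Let $R\ge n\ge3$, and let $X$ be the set of incidence vectors of the Hamiltonian circuits in the complete directed or undirected graph on $n$ vertices. Then every formulation of $X$ of size at most $R$ has $R$-rank at least $cn^2/\log^4R-1$.*

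*Proof.* We construct a digraph whose Hamiltonian circuits simulate $X^+(H_0)$, using a device of Karp (1972).

A *switch* has four vertices $u,u',v,v'$ and the six arcs

$$uu',\quad vv',\quad uv,\quad vu,\quad u'v',\quad v'u'.$$

It can be entered only at $u$ or $v$ and left only from $u'$ or $v'$. Its *sides* are $(u,u')$ and $(v,v')$. A Hamiltonian circuit either passes through it twice, along $uu'$ and $vv'$, or once, along $uvv'u'$ or $vuu'v'$. So the circuit uses at least one side, and it always leaves on the side where it entered.

Number the vertices of the graph $G(H_0)$ of Section 5 as $1,\dots,\mu$. The digraph has the following parts.

- There are vertices $J_0,J_1,\dots,J_\mu$, with $J_{\mu+1}=J_0$, and one vertex for each slot.
- For each edge of $G(H_0)$ there is a switch, with one side belonging to each end of the edge.
- For each token $\rho$ and symbol $a$ there is a switch $(\rho,a)$. One side belongs to the vertex $y_{v(\rho),a}$ of $G(H_0)$, and the other is called *free*.
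- For each $i=1,\dots,\mu$ there is a *bypass* arc $J_iJ_{i+1}$. There is also a *chain* of arcs leading from $J_i$ to $J_{i+1}$ through all the sides belonging to $i$, in some order.
- There are arcs from $J_0$ and from every slot to the entrance of every free side, from the exit of every free side to every slot, and from every slot to $J_1$.

For each $i$, a Hamiltonian circuit uses either the whole chain and not the bypass, or the bypass and no arc of the chain. Since every switch is visited, the bypassed vertices form a stable set of $G(H_0)$. Restrict attention to the face on which the incidence vector of this set satisfies (5.1). On this face the bypass arcs describe a labeling $A$.

For each token $\rho$, no chain visits the switch $(\rho,A_{v(\rho)})$, so its free side is used. Every use of a free side is followed by a slot, and there are as many slots as tokens. Hence no other free side is used, and the arcs entering the slots define a bijection $\kappa$. The variable of the arc from switch $(\rho,a)$ to slot $\sigma$ equals the coordinate (4.1).

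Conversely, every pair $(A,\kappa)$ arises. Start at $J_0$. For each token $\rho$ in turn, visit the switch $(\rho,A_{v(\rho)})$ and then the slot $\kappa(\rho)$. Then go to $J_1$ and follow the bypasses and chains prescribed by $A$.

Thus the Hamiltonian circuits of this digraph simulate $X^+(H_0)$. When $k=l$, it has $O(km^2)=O(k\log^2R)$ vertices.

For the undirected problem, replace each vertex $v$ by a path $v^-v^0v^+$ and each arc $uv$ by the edge $u^+v^-$. The Hamiltonian circuits of the two graphs correspond bijectively. Either graph can be padded to exactly $n$ vertices, by stretching a vertex into a directed path or by subdividing an edge $v^-v^0$. Its circuits then span a face of the polytope of the complete graph.

Choose the largest power of two $k$ for which the construction fits in $n$ vertices. Theorem 4.1 and Lemma 2.2 give $R$-rank greater than $k^2$. As before, the assertion is trivial for small $c$ if no such $k$ exists. ∎

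The restriction to cuts of our kind matters. Cook and Dash (2001) showed that $n+1$ rounds suffice for the subtour polytope when Gomory–Chvátal cuts are combined with the semidefinite operator of Lovász and Schrijver.

## 8. AN UPPER BOUND ON RANK

To see that little room is left in these theorems, we use coefficient scaling, as Eisenbrand and Schulz (2003) do.

**THEOREM 8.1.** *Let $X\subseteq\{0,1\}^N$ with $N\ge2$, and let $\Gamma>N^2$. Every formulation with $\pi(F)=X$ and $\pi(Q)\subseteq[0,1]^N$ has $\Gamma$-rank at most $N$.*

*Proof.* Write $\beta(a)=\max\{a^Tx:x\in X\}$. We claim that, for $j\ge1$, the inequality $a^Tx\le\beta(a)$ holds on $\pi(Q_j)$ whenever $a$ is integral and $\|a\|_\infty\le N^j$.

Write $a=Na'+a''$ with $a'$ and $a''$ integral, $\|a'\|_\infty\le N^{j-1}$, and $\|a''\|_\infty\le N$. When $j=1$, take $a'=0$. Let $x^*\in X$ maximize $a'^Tx$. By induction, every $x\in\pi(Q_{j-1})$ has $a'^T(x-x^*)\le0$, and so

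$$a^Tx-\beta(a)\le a^T(x-x^*)\le a''^T(x-x^*)\le N^2<\Gamma .$$

Hence the cut $\beta(a)-a^T\pi(z)$ is imposed in round $j$, which proves the claim.

By Cramer's rule, $\operatorname{conv}X$ has a description whose left-hand coefficients are, up to sign, determinants of order at most $N$ with entries $0,\pm1$. Their absolute values are at most $N!\le N^N$, so $N$ rounds suffice. ∎

We have $N\le n$ in Theorem 5.1 and $N\le n^2$ in Theorems 6.1 and 7.1. For $R\ge n^5$, the formulation $Q=[0,1]^N$, $F=X$ therefore shows that these three bounds cannot be improved by more than factors of order $\log^2R$, $\log^2R$, and $\log^4R$, respectively.

Theorem 8.1 does not apply to ordinary Gomory–Chvátal cuts. For these, we leave open whether the best compact formulation has rank nearly linear in the dimension $N$, or as high as the bound $O(N^2)$ that holds in the unit cube.
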